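\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\def\A{{\mathbf A}}\def\G{{\mathbf G}}\def\P{{\mathbf P}}
\def\a{{\mathbf a}}\def\e{{\mathbf e}}\def\g{{\mathbf g}}\def\r{{\mathbf r}}
\def\u{{\mathbf u}}\def\v{{\mathbf v}}\def\w{{\mathbf w}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\bnu{{\boldsymbol\nu}}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\B{{\mathcal B}}

\title{\textbf{A Short Proof of the Corrected Recovery Guarantee for
Accelerated Orthogonal Least-Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the bound of Hashemi and Vikalo on the probability that Accelerated
Orthogonal Least-Squares (AOLS), choosing $L$ columns per iteration, recovers a
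$k$-sparse vector from Gaussian measurements in $k$ iterations. Earlier proofs of
such bounds rest on the smallest singular value of a random matrix. We replace
that estimate by one use of the Cauchy--Schwarz inequality, which reduces the
problem to a comparison of two beta variables. The published bound is false as
printed: a factor $1/2$ is missing from an exponent, and no constant factor
repairs it for all $L$. For $L=1$ we prove the whole bound with the factor
restored, and we show that $1/2$ is best possible. The same proof covers $L>1$
under a restriction on $L$, and extends to bounded noise.
\end{abstract}

\section{Introduction}
Greedy methods for sparse recovery build the support of an unknown vector a few
indices at a time. Their standard test case is the model
\begin{equation}
\y=\A\x+\bnu,
\end{equation}
where $\x\in\R^m$ is fixed and has $k$ non-zero entries, $\A\in\R^{n\times m}$
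has independent $\mathcal N(0,1/n)$ entries, $\bnu$ is noise, and $1\le k<n<m$.
Orthogonal Least-Squares (OLS) repeatedly adds the column that most reduces the
residual. The AOLS algorithm of Hashemi and Vikalo \cite{HV} adds the $L$ best
columns at once, where $1\le L\le n/k$.

Let $\Sigma$ be the event that $k$ iterations capture the support of $\x$. For
$\epsilon,\delta\in(0,1)$ and $\gamma>0$, put
$c_0(\epsilon)=\epsilon^2/4-\epsilon^3/6$ and
\begin{gather*}
p_1=\big(1-2e^{-(n-k+1)c_0(\epsilon)}\big)^2,\qquad
p_2=1-2(12/\delta)^ke^{-nc_0(\delta/2)},\\
Q=\sum_{i=0}^{k-1}\exp\Big(-\frac{\gamma n}{k-i}\,
\frac{1-\epsilon}{1+\epsilon}(1-\delta)^2\Big),\qquad p_3=(1-Q)^{m-k-L+1}.
\end{gather*}
The main theorem of \cite{HV} (Theorem 5 in the arXiv numbering) asserts that,
when $\bnu=\mathbf 0$,
\begin{equation}\label{eq:HV}
\Pr\{\Sigma\}\ge p_1p_2p_3
\end{equation}
with $\gamma=1$. We always read \eqref{eq:HV} in its meaningful range, $p_2>0$
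and $Q\le1$. Earlier work on guarantees of this kind falls into three groups.

1) \textit{Fixed signals and OMP.} Tropp and Gilbert \cite{TG} analyzed Orthogonal
Matching Pursuit (OMP) by running it on the true columns alone. The resulting
residuals are independent of the other columns, and a bound on the smallest
singular value shows that they correlate well with some true column. Their result
was refined in \cite{FR,WZY}. The recent treatment in \cite{LNW} still quotes a
singular value bound.

2) \textit{Fixed signals and OLS.} OLS normalizes the projected columns, which
lengthens the argument. The analyses in \cite{HV,HV2} combine a singular value
bound with concentration of the projected norms. The work closest to ours is that
of Mukhopadhyay, Vashishtha and Chakraborty \cite{MVC}, for $L=1$. They treat the
columns outside the support by a spherical cap estimate, as we do. For the true
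columns they use the Davidson--Szarek singular value bound, eigenvalue
interlacing, and concentration of the projected norms.

3) \textit{Uniform guarantees.} Wang and Li \cite{WL} introduced the $L$-column
OLS rule. For $1<L\le k$ they proved that it recovers all $k$-sparse vectors if
the restricted isometry constant of order $Lk$ is below
$\sqrt L/(\sqrt k+2\sqrt L)$. For Gaussian matrices and fixed $L$, this calls for
a number of measurements quadratic in $k$.

\subsection{Contributions}
Our main observation is that the normalization in OLS makes the analysis easier.
Let $\G$ consist of the projected true columns that are still missing, and let
$\v$ be the unit vector along their coefficients. One of these columns has squared
correlation at least $\|\G\v\|^2/\|\G\|_F^2$ with the residual. For a fixed
selected set, this ratio has an exact beta distribution. So the proof needs no
singular values, nets, interlacing, or estimates of column norms. The complete
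argument, including its tail bounds, is Lemmas \ref{lem:tail} and \ref{lem:true}
and Theorem \ref{thm:main}.

The statement \eqref{eq:HV} cannot be proved as printed. We obtain the following.
\begin{itemize}
\item For $L=1$, \eqref{eq:HV} holds with $\gamma=1/2$, even without the factor
$p_1$ (Corollary \ref{cor:HV}). It is false for every $\gamma>1/2$
(Theorem \ref{thm:false}).
\item No $\gamma>0$ makes \eqref{eq:HV} true for all $L\le n/k$
(Theorem \ref{thm:false}). For $L>1$ we prove it with $\gamma=1/2$ under two
additional hypotheses, $k(L-1)\log m\le\delta^2n/8$ and $p_3\ge1/e$
(Corollary \ref{cor:HV}).
\item A supplementary argument, not needed for the above, gives a bound with the
same exponent for $L$ up to a constant times $n/(k+\log m)$
(Theorem \ref{thm:large}).
\end{itemize}

Several ingredients are borrowed. Running the algorithm with columns withheld is
the idea of \cite{TG}; for $L>1$ we use it in the familiar leave-one-out form.
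Averaging correlations over the missing columns is standard in greedy analysis
\cite{TG,DK}, where it is followed by an eigenvalue bound. Lemma \ref{lem:tail} is
classical: part (a) is a spherical cap bound (cf.\ \cite{Ball}), and part (b) and
its proof follow Dasgupta and Gupta \cite{DG}. What we have not seen before is the
use of the exact law of $\|\G\v\|^2/\|\G\|_F^2$ in place of the eigenvalue bound,
and the results for $L>1$.

\subsection{Organization}
Section \ref{sec:pre} fixes notation and recalls the algorithm. Section
\ref{sec:main} proves the guarantees. Section \ref{sec:lim} states the
counterexamples and the extension to larger $L$, which are proved in the
appendices. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $T$ be the support of $\x$. Indices in $T$ are \emph{true} and the others are
\emph{false}. The columns of $\A$ are $\a_j$, and $\A_S$, $\x_S$ are the
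restrictions to an index set $S$. Almost surely, any $n$ columns are linearly
independent. We write $\P_S^\bot$ for the projection onto the orthogonal
complement of the range of $\A_S$, and $\r_S=\P_S^\bot\y$ for the residual. The
Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Finally,
$\B(a,b)$ is the law of $X/(X+Y)$ for independent $X\sim\chi^2_a$ and
$Y\sim\chi^2_b$. This is the beta law with parameters $a/2$ and $b/2$, or the
constant $1$ if $b=0$.

\subsection{The AOLS Algorithm}
The \emph{score} of an index $j\notin S$ is the squared correlation
\[
\sigma_j(S)=\frac{(\r_S^\top\P_S^\bot\a_j)^2}{\|\r_S\|^2\,\|\P_S^\bot\a_j\|^2},
\]
taken to be $0$ if $\r_S=\mathbf 0$. Starting from $S_0=\varnothing$, AOLS forms
$S_{i+1}$ by adding to $S_i$ the $L$ indices of highest score, with ties broken by
index. This is the rule analyzed in \cite{HV}; the recursions given there serve to
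compute it quickly. Thus $\Sigma=\{T\subseteq S_k\}$. Without noise, this is the
event that least squares on $S_k$ returns $\x$, because $kL\le n$. Stopping when
the residual vanishes changes nothing, since almost surely
$\r_S\neq\mathbf 0$ whenever $T\not\subseteq S$ and $|S|<n$.

For an index set $J$, let $S_i^J$ be the sets produced from the same $\y$ when the
indices in $J$ may not be selected. Removing candidates that were not chosen has
no effect, so
\begin{equation}\label{eq:withhold}
S_i\cap J=\varnothing\quad\Longrightarrow\quad S_i=S_i^J.
\end{equation}

\section{Performance Analysis of AOLS}\label{sec:main}
\subsection{Lemmas}
The first lemma supplies one tail bound for the false columns and one for the true
columns.

\begin{lemma}\label{lem:tail}
Let $d,s\ge1$ be integers and let $\tau,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $Z\sim\B(1,d-1)$, then $\Pr\{Z\ge\tau\}\le e^{-(d-1)\tau/2}$.
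\item[(b)] If $Z\sim\B(d,d(s-1))$, then
$\Pr\{Z\le(1-\delta)/s\}\le e^{-d\delta^2/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z=X/(X+Y)$ and recall that $\E e^{t\chi^2_N/2}=(1-t)^{-N/2}$ for $t<1$. In
(a), the Gaussian tail bound $\Pr\{X\ge z\}\le e^{-z/2}$ gives
\[
\Pr\Big\{X\ge\frac{\tau Y}{1-\tau}\Big\}\le\E e^{-\frac{\tau Y}{2(1-\tau)}}
=(1-\tau)^{(d-1)/2}\le e^{-(d-1)\tau/2}.
\]
In (b) we may assume $s>1$. The event is $Y/(s-1+\delta)\ge X/(1-\delta)$. By
Markov's inequality its probability is at most
\[
\E e^{\frac\delta2\left(\frac{Y}{s-1+\delta}-\frac{X}{1-\delta}\right)}
=\Big[\Big(1+\frac{\delta}{s-1}\Big)^{s-1}(1-\delta)\Big]^{d/2}
\le\big[e^\delta(1-\delta)\big]^{d/2}\le e^{-d\delta^2/4}.\qedhere
\]
\end{proof}

The second lemma takes the place of the singular value estimate.

\begin{lemma}\label{lem:true}
Fix $S$ with $d=n-|S|\ge1$ such that $R=T\setminus S$ has $s\ge1$ elements. Put
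\[
\G=\P_S^\bot\A_R,\qquad \v=\x_R/\|\x_R\|,\qquad Z_S=\|\G\v\|^2/\|\G\|_F^2.
\]
Then $Z_S\sim\B(d,d(s-1))$. If $\bnu=\mathbf 0$, then
$\max_{j\in R}\sigma_j(S)\ge Z_S$.
\end{lemma}
\begin{proof}
Condition on $\A_S$. In an orthonormal basis of the range of $\P_S^\bot$, the
matrix $\sqrt n\,\G$ is a $d\times s$ standard Gaussian matrix. By rotation
invariance we may take $\v$ to be the first coordinate vector, which gives the law
of $Z_S$. Next, let $\g_j$ be the columns of $\G$ and let $\hat\r=\r_S/\|\r_S\|$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
(\hat\r^\top\G\v)^2\le\sum_{j\in R}(\hat\r^\top\g_j)^2
=\sum_{j\in R}\sigma_j(S)\|\g_j\|^2\le\|\G\|_F^2\,\max_{j\in R}\sigma_j(S).
\end{equation}
If $\bnu=\mathbf 0$, then $\r_S=\G\x_R$, so the left side equals $\|\G\v\|^2$.
\end{proof}

\subsection{Noiseless measurements}
\begin{theorem}\label{thm:main}
Let $\bnu=\mathbf 0$, $1\le L\le n/k$ and $0<\delta<1$. Put
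\[
p=2^km^{(k-1)(L-1)}e^{-(n-kL)\delta^2/4},\qquad
q=\sum_{i=0}^{k-1}\exp\Big(-\frac{(n-kL)(1-\delta)}{2(k-i)}\Big).
\]
Then
\begin{equation}\label{eq:sum}
\Pr\{\Sigma\}\ge1-p-\frac{m-k}{L}\,q.
\end{equation}
If $L=1$ and $q\le1$, then also
\begin{equation}\label{eq:prod}
\Pr\{\Sigma\}\ge(1-p)(1-q)^{m-k}.
\end{equation}
\end{theorem}
\begin{proof}
For $0\le i<k$ let $\tau_i=(1-\delta)/(k-i)$. Call $S$ \emph{$i$-admissible} if
$|S|=iL$ and $1\le|T\setminus S|\le k-i$.

\emph{True columns.} Let $\mathcal E$ be the event that, for each $i<k$ and each
$i$-admissible $S$, some $j\in T\setminus S$ has $\sigma_j(S)\ge\tau_i$. An
admissible set has at most $(k-1)(L-1)$ false indices, so there are at most
$2^km^{(k-1)(L-1)}$ admissible sets in all. Lemmas \ref{lem:true} and
\ref{lem:tail}(b) and a union bound give $\Pr\{\mathcal E\}\ge1-p$.

\emph{False columns.} Given a false index $j$, let $J=\{j\}$ if $L>1$, and let $J$
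be the set of all false indices if $L=1$. Call $j$ \emph{lucky} if
$\sigma_j(S_i^J)\ge\tau_i$ for some $i<k$. The columns outside $J$ determine $\y$
and the sets $S_i^J$. Given these columns, $\sigma_j(S_i^J)$ is either $0$ or the
squared cosine between a fixed vector and an isotropic Gaussian vector in
dimension $n-iL$. The latter has law $\B(1,n-iL-1)$. Since $n-iL-1\ge n-kL$, Lemma
\ref{lem:tail}(a) shows that $j$ is lucky with conditional probability at most
$q$.

\emph{Conclusion.} Suppose that $\mathcal E$ holds and $\Sigma$ fails. Take the
first $i<k$ such that $S_{i+1}\setminus S_i$ has no true index. Then $S_i$ is
$i$-admissible, so each of the $L$ false indices $j$ just selected has
$\sigma_j(S_i)\ge\tau_i$. Moreover $S_i\cap J=\varnothing$; for $L=1$ this holds
because $S_i\subseteq T$. By \eqref{eq:withhold}, these $L$ indices are lucky.
Markov's inequality for the number of lucky indices now gives \eqref{eq:sum}. If
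$L=1$, then $\A_T$ determines $\mathcal E$, and given $\A_T$ the false indices are
lucky independently of one another. This gives \eqref{eq:prod}.
\end{proof}

To reach \eqref{eq:HV}, it remains to compare constants.

\begin{corollary}\label{cor:HV}
Let $\bnu=\mathbf 0$ and $\gamma=1/2$. If $L=1$, then
$\Pr\{\Sigma\}\ge p_2p_3\ge p_1p_2p_3$. The same holds for $L>1$ provided that
$k(L-1)\log m\le\delta^2n/8$ and $p_3\ge1/e$.
\end{corollary}
\begin{proof}
Since $c_0(\delta/2)\le\delta^2/16$, we have
$1>1-p_2\ge2\cdot12^ke^{-n\delta^2/16}$. Hence $k\le\delta^2n/16$. As
$\log m\ge1$, in both cases $kL\le3\delta^2n/16\le\delta n/4$. It follows that
\[
q\le Q,\qquad p\le2^ke^{n\delta^2/8-3n\delta^2/16}\le(1-p_2)/12.
\]
For $L=1$, apply \eqref{eq:prod}. For $L>1$ put $M=m-k-L+1$. Then $MQ\le1$ because
$p_3\ge1/e$, and so
\[
p_3\le1-MQ+\binom M2Q^2\le1-\frac{M+1}{2}\,Q\le1-\frac{m-k}{L}\,q.
\]
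Now \eqref{eq:sum} gives $\Pr\{\Sigma\}\ge p_3-(1-p_2)/12\ge p_2p_3$. Finally,
$p_1\le1$.
\end{proof}

\textit{Remark 1:} Take $\delta=1/2$ in \eqref{eq:sum}. For each fixed $L$, it
follows that $\mathcal O(k\log(m/\beta))$ measurements give recovery with
probability at least $1-\beta^2$.

\subsection{Noisy measurements}
Noise enters only through the angle between $\hat\r$ and $\G\v$ in \eqref{eq:CS}.

\begin{theorem}\label{thm:noise}
Let $0<\delta<1$, $t>0$ and $kL\le\delta n/(1+\delta)$. Suppose that $\bnu$ is
independent of $\A$, that $\|\bnu\|\le\epsilon_\nu$, and that
$\min_{j\in T}|x_j|\ge(1+\delta+t)\epsilon_\nu$. Then the conclusions of Theorem
\ref{thm:main} hold with
\[
p=2^{k+1}m^{(k-1)(L-1)}e^{-(n-kL)\delta^2/16},\qquad
q=\sum_{i=0}^{k-1}\exp\Big(-\frac{n/2}{(1+\delta)^2(k-i)+(1+\delta)^4/t^2}\Big).
\]
\end{theorem}
\begin{proof}
Condition on $\bnu$ and put $\lambda=1/(1+\delta)$. Then $1-\lambda\ge\delta/2$
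and $n-kL\ge\lambda n$. Fix an admissible $S$ and use the notation of Lemma
\ref{lem:true}. Letting $s\to\infty$ in Lemma \ref{lem:tail}(b) gives
$\Pr\{\chi^2_d<\lambda d\}\le e^{-d(1-\lambda)^2/4}$. Hence, except with
probability $2e^{-d\delta^2/16}$, we have both $Z_S\ge\lambda/s$ and
$\|\G\v\|^2\ge\lambda d/n\ge\lambda^2$. In that case
\[
\|\G\x_R\|^2\ge s(1+\lambda t)^2\epsilon_\nu^2\ge(1+s\lambda^2t^2)\epsilon_\nu^2.
\]
Since $\|\r_S-\G\x_R\|\le\epsilon_\nu$, the squared sine of the angle between
$\r_S$ and $\G\v$ is at most $1/(1+s\lambda^2t^2)$. By \eqref{eq:CS},
\[
\max_{j\in R}\sigma_j(S)\ge\frac\lambda s\cdot
\frac{s\lambda^2t^2}{1+s\lambda^2t^2}=\frac{\lambda}{s+(\lambda t)^{-2}}.
\]
The proof of Theorem \ref{thm:main} now applies with
$\tau_i=\lambda/(k-i+(\lambda t)^{-2})$.
\end{proof}

\textit{Remark 2:} Let $L=1$ and $p_2>0$. Then $k\le\delta n/(1+\delta)$ and
$p\le1-p_2$. Each denominator in $q$ is at most
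$k\big[(1+\delta)^2+\frac{1}{(k-i)t^2}\big]/(1-\delta)^4$. So for $L=1$ we also
obtain the noisy guarantee \cite[Theorem 6]{HV}, with the factor $1/2$ restored.

\section{Limits of the Guarantee}\label{sec:lim}
The proof in \cite{HV} drops the factor $1/2$ from the Gaussian tail bound. It
also treats the residuals as independent of all false columns, although for $L>1$
a successful run may select some of them. The next theorem shows that both steps
affect the statement.

\begin{theorem}\label{thm:false}
Let $\bnu=\mathbf 0$. Fix $\alpha>0$, and put $\theta=1-e^{-2\alpha}$ and
$m=\lceil e^{\alpha n}\rceil$. In each of the following cases,
$\Pr\{\Sigma\}\to0$ as $n\to\infty$ with $k$ and $L$ fixed.
\begin{enumerate}
\item[(a)] $L=1$, $\theta>1/k$, and $\x_T=(1,\dots,1)$.
\item[(b)] $k=3$, $\theta<1/2$, $L>1+10/\theta^3$, and
$\x_T=(1,\sqrt\theta/2,\sqrt\theta/2)$.
\end{enumerate}
\end{theorem}
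\begin{proof}
The argument is in Appendix \ref{app:false}.
\end{proof}

In this regime $p_1p_2p_3\to1$ if $\alpha<\gamma/k$ and $\epsilon,\delta$ are
small. Thus (a) with $k=2$ and $\alpha=0.4$ refutes \eqref{eq:HV} as printed. More
generally, $-\frac k2\log(1-1/k)\to\frac12$ as $k\to\infty$, so (a) refutes it for
every $\gamma>1/2$. Part (b) with small $\alpha$ refutes it for every $\gamma>0$
if $L$ is unrestricted.

Some restriction on $L$ is therefore necessary. The one in Corollary \ref{cor:HV}
can be relaxed, at the price of a longer proof and an unspecified constant.

\begin{theorem}\label{thm:large}
For each $\delta\in(0,1)$ there is $c>0$ with the following property. If
$\bnu=\mathbf 0$ and $L(k+\log m)\le cn$, then \eqref{eq:sum} holds with $p$
replaced by $e^{-cn}$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:large}.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ such that, if $\bnu=\mathbf 0$, $0<\beta<1$ and
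$n\ge C\big(kL+(k+L)\log(m/\beta)\big)$, then $\Pr\{\Sigma\}\ge1-\beta^2$.
\end{corollary}
\begin{proof}
Take $\delta=1/2$. For large $C$, Theorem \ref{thm:large} applies and
$n-kL\ge n/2$. The failure probability is then at most
$e^{-cn}+m^2e^{-n/(8k)}\le\beta^2$.
\end{proof}

\textit{Remark 3:} The rate $\mathcal O(k\log\frac{m}{k+L-1})$ is derived in
\cite{HV} under the assumption $m>(k+L-1)^{3/2}$, which implies
$\log m\le3\log\frac{m}{k+L-1}$. Under that assumption, the corollary gives the
same rate for all $L=\mathcal O(\min\{k,\log m\})$.

\section{Conclusions and Future Work}\label{sec:end}
For a fixed selected set, a false score is a beta variable, and the best true
score is bounded below by another. These two facts prove the corrected guarantee
of \cite{HV} with the best possible constant $\gamma=1/2$. For $L>1$ our
hypotheses are sufficient, and we do not claim that they are necessary. The exact
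dependence of the number of measurements on $L$ is left open by Theorems
\ref{thm:false} and \ref{thm:large}.

\appendix
\section*{Appendices}
\section{Proof of Theorem \ref{thm:false}}\label{app:false}
Limits and $o(1)$ terms are in probability, and ``whp'' means with probability
tending to one. Fix $\theta'\in(0,\theta)$. We first show that whp
\begin{quote}
$(*)$ for every $S\not\supseteq T$ with $|S|\le kL$, at least $L$ false indices
$j\notin S$ have $\sigma_j(S)\ge\theta'$.
\end{quote}
Fix $S$ and let $d=n-|S|\ge3$. Given $\A_{S\cup T}$, these scores are independent,
with density proportional to $z^{-1/2}(1-z)^{(d-3)/2}$ on $(0,1)$. The normalizing
integral is at most $2$, so the density is at least $\frac12(1-z)^{n/2}$. Each
score therefore exceeds $\theta'$ with probability at least
$\pi_n=(1-\theta')^{n/2+1}/(n+2)$. Split the candidates into $L$ groups of size at
least $m/(2L)$. The probability that some group has no such score is at most
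$Le^{-m\pi_n/(2L)}$. Since $m\ge(1-\theta)^{-n/2}$, the product $m\pi_n$ grows
exponentially in $n$. There are only $e^{\mathcal O(n)}$ sets $S$, so $(*)$
follows.

(a) By the law of large numbers, all true scores at $S_0$ tend to $1/k$. Take
$\theta'\in(1/k,\theta)$ in $(*)$. Whp the first selection is false, and the
remaining $k-1$ selections cannot cover $T$.

(b) Let $T=\{1,2,3\}$ and take $\theta'=\theta/2$. At $S_0$ the score of index $1$
tends to $1/(1+\theta/2)>4/5$, and the scores of $2$ and $3$ tend to a limit below
$\theta/4$. The proof of Lemma \ref{lem:tail}(a) shows that some false score
reaches $1/2$ with probability at most $m2^{-(n-1)/2}\to0$. Hence whp
$S_1=\{1\}\cup F$, where $F$ consists of the $L-1$ best false indices, all with
scores at least $\theta/2$. We work on this event.

Let $\hat\y=\y/\|\y\|$. For $j\in F$, a multiple of $\a_j$ equals $\hat\y+\e_j$,
where $\e_j\perp\y$ and $\|\e_j\|^2\le2/\theta$. Given $\A_T$ and all the scores
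at $S_0$, the directions of the $\e_j$ are independent and uniform in $\y^\bot$.
Their pairwise inner products therefore tend to $0$. Averaging the vectors
$\hat\y+\e_j$ gives
\[
\|\P_F^\bot\hat\y\|^2\le\frac{2}{\theta(L-1)}+o(1).
\]

Put $\u=\a_2+\a_3$, $\w=\a_2-\a_3$ and $J=\{2,3\}$. Let $S$ be $S_1^J$ or $S_2^J$.
Then $S\supseteq\{1\}\cup F$, so $\r_S=\frac{\sqrt\theta}{2}\P_S^\bot\u$. Since
$\|\y\|^2\to1+\theta/2<5/4$, we get
\[
\|\P_S^\bot\u\|^2\le\frac{10}{\theta^2(L-1)}+o(1).
\]
The vector $\w$ is independent of the pair $(\y,\A_{J^c})$, which determines the
run with $J$ withheld. Hence $\|\P_S^\bot\w\|^2\to2$ and
$\w^\top\r_S/\|\r_S\|\to0$. As $\a_2,\a_3=(\u\pm\w)/2$, for $j\in J$ we have
\[
\sigma_j(S)=\frac{\|\P_S^\bot\u\|^2+o(1)}{\|\P_S^\bot\u\|^2+2+o(1)}
\le\frac{5}{\theta^2(L-1)}+o(1).
\]
By the choice of $L$, this is whp below $\theta/2$. By $(*)$ and
\eqref{eq:withhold}, the second iteration selects neither $2$ nor $3$. Thus
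$S_2=S_2^J$, and the third iteration does not select them either. \qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}
We replace the union bound over admissible sets by an induction on
\[
\rho(S)=\|\G\v\|=\|\r_S\|/\|\x_R\|,
\]
in the notation of Lemma \ref{lem:true}. Put $\eta=\delta^2/160$.

\emph{Set-up.} Given $S$, write $\rho=\rho(S)$ and $\u=\G\v$. Suppose that $R$ is
partitioned into non-empty sets $R'$ and $D$. Write $\v=a\v'+b\v''$, where $\v'$
and $\v''$ are unit vectors supported on $R'$ and $D$, and $a,b>0$ satisfy
$a^2+b^2=1$. With $\w=\G(b\v'-a\v'')$ we have
\[
\G\v'=a\u+b\w,\qquad\G\v''=b\u-a\w.
\]
Decompose $\w=w_0\u/\rho+\w_\bot$ with $\w_\bot\perp\u$. Let $h$ be the distance
from $\G\v'$ to the line spanned by $\G\v''$. These two vectors span a
parallelogram of area $\rho\|\w_\bot\|$, so
\begin{equation}\label{eq:h}
h^{-2}=\frac{\|b\u-a\w\|^2}{\rho^2\|\w_\bot\|^2}
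=\frac{a^2}{\rho^2}+\frac{(b-aw_0/\rho)^2}{\|\w_\bot\|^2}.
\end{equation}

\emph{A likely event.} We claim that, for small $c$, the following properties hold
together with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(i)] $\rho(S)^{-2}\le1+\eta$ for every $S\not\supseteq T$ with at most $L$
false indices.
\item[(ii)] $\|\G\|_F^2\le\rho^2+(1+\eta)(s-1)$ for every
$S=S_l\not\supseteq T$ with $l<k$.
\item[(iii)] For every $S$ as in (ii), every partition of $R$ as above, and every
set $F$ of at most $2L$ false indices outside $S$,
\[
|w_0|\le\eta,\qquad\|\w_\bot\|^{-2}\le1+\eta,\qquad
\rho'^{-2}\le(1+\eta)h^{-2},
\]
where $\rho'=\|\P^\bot_{S\cup D\cup F}\A_R\v'\|$.
\end{enumerate}
In (i), $n\rho(S)^2\sim\chi^2_{n-|S|}$ for each fixed $S$. For (ii) and (iii), fix
$l,R,D,F$, with $D=F=\varnothing$ in (ii). By \eqref{eq:withhold} we may replace
$S_l$ by $S=S_l^{R\cup F}$, keeping the definition $\G=\P_S^\bot\A_R$. Condition
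on $\A_R\v$ and on the columns outside $R\cup F$. This fixes $\y$, $S$ and $\u$.
The columns of $\A_F$ and the images under $\A_R$ of an orthonormal basis of
$\v^\bot$ are still independent isotropic Gaussian vectors. With $d=n-lL$, it
follows that
\[
n(\|\G\|_F^2-\rho^2)\sim\chi^2_{d(s-1)},\qquad nw_0^2\sim\chi^2_1,\qquad
n\|\w_\bot\|^2\sim\chi^2_{d-1}.
\]
Now condition on $\w$ as well. Passing from $h$ to $\rho'$ projects out
$f=|D|-1+|F|$ further independent Gaussian vectors in a space of dimension $d-1$.
They come from $\A_F$ and from the vectors supported on $D$ that are orthogonal to
$\v''$. Hence $\rho'^2/h^2\sim\B(d-1-f,f)$.

In all these cases $|S|\le2cn$ and $f\le3cn$. Apply the standard bound
$\Pr\{|\chi^2_N-N|>z\}\le2e^{-\min(z^2/N,\,z)/8}$ to each chi-square variable.
Once $c$ is small in terms of $\eta$, each inequality fails with probability at
most $4e^{-c'n}$, where $c'>0$ depends only on $\eta$. There are
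$\mathcal O(k3^km^{2L})=\mathcal O(e^{2cn})$ inequalities, and $cn\ge1$. The claim
follows on decreasing $c$.

\emph{Induction.} Assume (i)--(iii), and assume that fewer than $L$ indices are
lucky in the sense of the proof of Theorem \ref{thm:main}. The latter fails with
probability at most $(m-k)q/L$. We show that every $S_i\not\supseteq T$ with $i<k$
is $i$-admissible and satisfies
\begin{equation}\label{eq:inv}
\rho(S_i)^{-2}\le1+\delta/2.
\end{equation}
If these two properties hold for $S=S_l$, then (ii) gives
\begin{equation}\label{eq:gap}
\tau_l\|\G\|_F^2/\rho^2\le(1-\delta)(1+\eta)(1+\delta/2)\le1-\delta/4.
\end{equation}
By Lemma \ref{lem:true}, some true score then exceeds $\tau_l$. As fewer than $L$
indices are lucky, the next iteration selects a true index. This propagates
admissibility and finally gives $\Sigma$. It remains to prove \eqref{eq:inv} for
an $i$-admissible $S_i$, given both properties for all $l<i$.

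If every false index in $S_i$ is lucky, (i) applies. Otherwise take the last $l<i$
such that $S_{l+1}\setminus S_l$ contains a false index that is not lucky. Put
$S=S_l$ and write $S_i\setminus S=D\cup F$, with $D$ true and $F$ false. Then $D$
and $R'=T\setminus S_i$ are non-empty, $|F|\le2L$, and $\rho(S_i)=\rho'$.

The indices of $R'$ were passed over at $S$ in favor of an index with score below
$\tau_l$, so their scores are below $\tau_l$ too. Applying Cauchy--Schwarz as in
\eqref{eq:CS}, and then \eqref{eq:gap}, we obtain
\[
(a\rho+bw_0)^2=(\hat\r^\top\G\v')^2\le\tau_l\|\G\|_F^2\le(1-\delta/4)\rho^2.
\]
Since $|w_0|/\rho\le2\eta$, this gives $a\le1-\delta/8+2\eta\le1-\delta/10$. By
\eqref{eq:h} and (iii),
\[
\rho(S_i)^{-2}\le(1+\eta)\Big[a^2\Big(1+\frac\delta2\Big)+b^2+6\eta\Big]
\le1+\frac\delta2-\frac{\delta^2}{20}+8\eta=1+\frac\delta2.
\]
This is \eqref{eq:inv}. \qed

\end{document}
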